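\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{The restrictiveness of cyclic position and the largest subset in cyclic position of a random sample from a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from Fried's results on the restrictiveness of the likelihood ratio order and the hazard rate order, we study how restrictive it is for points of $\R^d$ to be in cyclic position. This means that, in some enumeration, all the simplices they span have the same orientation. For even $d$ it says that they are the vertices of a cyclic polytope. For fixed $d\geq2$ and any continuous density on a convex body, we find the asymptotics of the $n$th root of the probability that $n$ independent points are in cyclic position. The answer is explicit in terms of the largest weighted affine length of a convex curve, and it extends B\'ar\'any's planar theorem on Sylvester's problem to all dimensions. We also prove a strong law for the size of the largest subset in cyclic position, and we use hazard rates to determine its constant within a factor $1+O(d^{-2}\log d)$. For even $d$ we prove a sharp affine isoperimetric inequality for convex curves. It shows that, among uniform distributions on convex bodies, both limits are maximized by the convex hull of the trigonometric moment curve. In a ball of even dimension this curve is the limit shape, up to an orthogonal map.
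\end{abstract}

\section{Introduction}

This work concerns two questions about the signs of the determinants formed by random points. Fried \cite{Fried1,Fried2} measured the restrictiveness of a stochastic order by the chance that two independent uniform points of the probability simplex $\Delta^k\subset\R^k$ are ordered by it. He obtained $1/k!$ for the likelihood ratio order and $2^{1-k}$ for the hazard rate order. Each of these orders requires the maximal minors of a matrix with two rows to have a common sign. We ask the same question about the maximal minors of the matrix formed by many distributions. A common sign of these minors is a multiple crossing property: along the sequence, the expectation of any function crosses any level at most $k-1$ times.

The condition is affinely invariant, so the simplex may be replaced by any convex body. For $x\in\R^d$ write $\hat x=(1,x)$, and put $[x_0,\ldots,x_d]=\det(\hat x_0,\ldots,\hat x_d)$. A sequence of points is \emph{homogeneous} if the numbers $[x_{i_0},\ldots,x_{i_d}]$, $i_0<\cdots<i_d$, are all positive or all negative. A finite set is \emph{in cyclic position} if it has a homogeneous enumeration. Such a set, if it has more than $d$ points, is the vertex set of a cyclic polytope, and for even $d$ the converse holds \cite{Sturmfels}. In the plane, cyclic position is convex position. Given $n$ independent random points of a convex body, we consider the following problems.

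\bigskip

\textbf{The probability version} How likely is it that the points are in cyclic position, and which body makes this most likely?

\bigskip

\textbf{The subset version} How large is the largest subset that is in cyclic position?

\bigskip

For $d=2$ the first is Sylvester's problem. Valtr \cite{Valtr1,Valtr2} calculated the probability for parallelograms and triangles. B\'ar\'any \cite{Barany} found the asymptotics of its $n$th root, and the limit shape, for every planar convex body. Ambrus and B\'ar\'any \cite{AB} proved that the longest convex chain among $n$ uniform points of a triangle is asymptotic to a constant times $n^{1/3}$, and Bates and Sen \cite{BS} recently extended this to nonuniform densities. In higher dimensions, homogeneous sequences have been studied in Ramsey theory, where the worst case of the subset version is an iterated logarithm of $n$ (see \cite{BMP}). We are not aware of published asymptotics for either random problem when $d\geq3$.

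We obtain such asymptotics in every dimension. The overall plan comes from the planar works \cite{Barany,AB}, in which a convex polygon is cut into chains that lie in small triangles. Here the triangles are replaced by simplices determined by pairs of flags, and convexity is replaced by total positivity. Dimension reduction, the main technique of \cite{Fried1,Fried2}, has a counterpart in two places: in the evaluation of the constant, and in the proof of the isoperimetric inequality.

The results are stated in Section \ref{s:main}, and Section \ref{s:pre} collects the tools. Section \ref{s:iso} proves the isoperimetric inequality and Section \ref{s:frames} relates curves to simplices. Sections \ref{s:prob} and \ref{s:sub} treat the two problems, and Section \ref{s:shape} the limit shape.

\section{Main results}\label{s:main}

Throughout, $d\geq2$ is fixed and
$$k=d+1,\qquad D=\frac{d(d+1)}2,\qquad G=\prod_{j=1}^dj!,\qquad c_d=\frac{G^2}{(d!)^{d+2}}.$$
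Let $K\subset\R^d$ be a convex body, let $f:K\to[0,\infty)$ be a continuous probability density, and let $X_1,X_2,\ldots$ be independent with density $f$.

A \emph{convex curve} is a $C^\infty$ map $\gamma$ from a compact interval to $\R^d$ such that, for every nonzero affine function $\lambda$, the function $\lambda\circ\gamma$ has at most $d$ zeros, counted with multiplicity. Its affine arclength element and its affine length are
$$d\sigma=|W_\gamma|^{1/D}dt\quad\text{and}\quad A(\gamma)=\int_\gamma d\sigma,\qquad\text{where } W_\gamma=\det(\gamma',\ldots,\gamma^{(d)}).$$
Taking suprema over the convex curves contained in $K$, we define
$$A(K)=\sup_\gamma A(\gamma),\qquad A_f=\sup_\gamma\int_\gamma f^{1/D}d\sigma.$$
Both are positive, and we shall see that they are finite. For the uniform density, $A_f^D=A(K)^D/\Vol(K)$.

\begin{theorem}\label{t:prob}
Let $P_n$ be the probability that $X_1,\ldots,X_n$ are in cyclic position. Then
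$$\lim_{n\to\infty}n^{D-1}P_n^{1/n}=e^{D-1}c_dA_f^D.$$
\end{theorem}

For $d=2$ and uniform $f$ the limit is $e^2A(K)^3/(4\Vol(K))$, which is the theorem of \cite{Barany}. For $d=3$ we get $n^5P_n^{1/n}\to e^5A_f^6/54$.

\begin{theorem}\label{t:sub}
Let $M_n$ be the size of the largest subset of $\{X_1,\ldots,X_n\}$ in cyclic position. There is a constant $\rho_d$, depending only on $d$, such that almost surely
$$\lim_{n\to\infty}\frac{M_n}{n^{1/D}}=\rho_d\,e\,c_d^{1/D}A_f.$$
It satisfies
\begin{equation}\label{e:rho}
\frac{D}{e\,(D!)^{1/D}\,\Gamma(1+1/D)}\leq\rho_d\leq1.
\end{equation}
In particular, $\rho_d=1-O(d^{-2}\log d)$.
\end{theorem}

The lower bound exceeds $0.68$, $0.79$ and $0.85$ for $d=2,3,4$, respectively.

We turn to even dimensions $d=2m$. Let $\BB$ be the closed unit ball and let
$$\tau(t)=\frac1{\sqrt m}(\cos t,\sin t,\ldots,\cos mt,\sin mt),\qquad-\pi\leq t\leq\pi,$$
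be the trigonometric moment curve. It lies on the unit sphere, its proper subarcs are convex curves, and its affine length satisfies $A(\tau)^D=(2\pi)^DGd^{-m}$.

\begin{theorem}\label{t:iso}
Let $d=2m$. Every convex curve $\gamma$ in $\R^d$ satisfies
\begin{equation}\label{e:iso}
\frac{A(\gamma)^D}{\Vol(\conv\gamma)}\leq\frac{A(\tau)^D}{\Vol(\conv\tau)}=\frac{(2\pi)^DG\,d!}{(4\pi)^m\,m!}.
\end{equation}
Consequently, among uniform distributions on convex bodies, the limits in Theorems \ref{t:prob} and \ref{t:sub} attain their maxima at $K=\conv\tau$. Moreover, $A(\BB)=A(\tau)$.
\end{theorem}

For $d=2$, (\ref{e:iso}) is Blaschke's inequality $A^3\leq8\pi^2\Vol$ \cite{Blaschke}. It should be compared with Schoenberg's inequality \cite{Schoenberg}, which bounds the same volume from above in terms of Euclidean length. For even $d\geq4$ the body $\conv\tau$ is a proper subset of $\BB$, so ellipsoids are not extremal. For convex position, in contrast, they are extremal in every dimension \cite{Ell}.

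For a finite set $S$, let $\operatorname{dist}(S)$ be the least Hausdorff distance between $S$ and a curve $R\tau$ with $R\in O(d)$.

\begin{theorem}\label{t:shape}
Let $d$ be even and let $X_1,X_2,\ldots$ be uniform in $\BB$. For every $\varepsilon>0$,
$$\PP\big(\operatorname{dist}(\{X_1,\ldots,X_n\})>\varepsilon\;\big|\;X_1,\ldots,X_n\textnormal{ are in cyclic position}\big)$$
tends to $0$ exponentially fast. Moreover, almost surely, $\operatorname{dist}(S_n)\to0$ for every choice of largest subsets $S_n\subseteq\{X_1,\ldots,X_n\}$ in cyclic position.
\end{theorem}

\section{Preliminaries}\label{s:pre}

A matrix is \emph{totally positive} if all its minors are strictly positive. Homogeneous sequences of vectors in $\R^k$ are defined by their $k\times k$ determinants, as for points. For a convex curve, $W_\gamma$ never vanishes, and neither does $[\gamma(t_0),\ldots,\gamma(t_d)]$ for distinct $t_i$. Hence points taken in order along a convex curve form a homogeneous sequence. Zeros are ignored when sign changes are counted. We use five known facts.

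\begin{enumerate}
\item[(F1)] (Fekete; see \cite[Chapter 2]{Pinkus}.) A matrix is totally positive if all its minors with consecutive rows and consecutive columns are positive.
\item[(F2)] A linear functional changes sign at most $d$ times along a homogeneous sequence in $\R^k$. Indeed, by Cramer's rule, any $d+2$ terms satisfy a linear relation whose coefficients strictly alternate in sign.
\item[(F3)] (Laguerre; see \cite[Part V, Chapter 1]{PS}.) Let $g$ be piecewise continuous, compactly supported and not almost everywhere zero, with at most $d$ sign changes. Then $x\mapsto\int e^{xy}g(y)dy$ has at most $d$ real zeros, counted with multiplicity.
\item[(F4)] (See \cite{Baryshnikov}.) For $x_1<\cdots<x_k$, let $\mathrm{GT}(x)$ be the polytope of arrays $(x_{l,i})_{1\leq i\leq l\leq k}$ with $x_{k,i}=x_i$ and $x_{l+1,i}\leq x_{l,i}\leq x_{l+1,i+1}$. Its volume is $G^{-1}\prod_{i<j}(x_j-x_i)$. If $U$ is a Haar unitary matrix, then the eigenvalues of the upper left $l\times l$ corners of $U\operatorname{diag}(x)U^*$, $1\leq l\leq k$, form a uniform point of $\mathrm{GT}(x)$.
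\item[(F5)] (See \cite[Sections 3.3 and 6.7]{BLM}.) Given finitely many independent random elements, let $Z$ be the largest size of a subfamily with a given hereditary property. Then $\PP(Z\geq\E Z+t)\leq\exp(-t^2/(2\E Z+t))$ for $t>0$. By binomial approximation, the same holds for the points of a finite Poisson process.
\end{enumerate}

\begin{definition}
Let $T$ be a simplex with ordered vertices $z_1,\ldots,z_k$. A sequence $x_1,\ldots,x_n$ is a \emph{chain in $T$} if the $n\times k$ matrix of its barycentric coordinates is totally positive. We denote by $p(n,k)$ the probability that $n$ independent uniform points of $T$, in their given order, form a chain.
\end{definition}

A chain of two points in $\Delta^k$ is a pair that is strictly ordered by likelihood ratio, so $p(2,k)=1/k!$ by \cite{Fried1}. Chains in a triangle are the convex chains counted in \cite{BRSZ}. We need the growth of $p(n,k)$ in $n$. It follows from a dimension reduction that uses Siegmund's dual of a stochastic matrix \cite{Siegmund}.

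\begin{lemma}\label{l:p}
We have $n^Dp(n,k)^{1/n}\to e^DG$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Since $p(n,1)=1$, by induction and Stirling's formula it is enough to prove, for all $k\geq2$, that
\begin{equation}\label{e:rec}
\frac{p(n,k)}{((k-1)!)^n}=\frac{p(n+1,k-1)}{(n!)^{k-1}}.
\end{equation}
Let $Q$ be an $n\times k$ matrix with row sums $1$. Extend it by a row $(1,0,\ldots,0)$ of index $0$ and a row $(0,\ldots,0,1)$ of index $n+1$. Put
$$S_{ij}=\sum_{l>j}Q_{il},\qquad Q^*_{ji}=S_{ij}-S_{i-1,j}\qquad(1\leq j\leq k-1,\ 1\leq i\leq n+1).$$
Then $Q^*$ is a $(k-1)\times(n+1)$ matrix with row sums $1$. Its tail sums are $1-S_{ij}$, so $Q^{**}=Q$ and the map $Q\mapsto Q^*$ preserves Lebesgue measure in tail sum coordinates.

Suppose that $Q$ is totally positive. The minor of $Q^*$ in rows $j,\ldots,j+r-1$ and columns $i,\ldots,i+r-1$ equals the determinant with rows $(1,S_{aj},\ldots,S_{a,j+r-1})$, $i-1\leq a\leq i+r-1$. Subtract from each column the next one. This turns the determinant into the sum, over $l\leq j$ and $l'\geq j+r$, of the minors of the extended matrix in columns $l,j+1,\ldots,j+r-1,l'$. All these minors are nonnegative, and the one with $l=1$, $l'=k$ is positive. By (F1), $Q^*$ is totally positive. As $Q^{**}=Q$, the converse also holds.

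Comparing volumes gives (\ref{e:rec}) with $p(k-1,n+1)$ on the right. Finally, $p(a,b)=p(b,a)$. Indeed, normalizing rows shows that $p(a,b)$ is the probability that an $a\times b$ matrix of independent standard exponential variables is totally positive.
\end{proof}

The \emph{B\'ezier arc} of $T$ is $\beta(t)=\sum_{j=0}^d\binom djt^j(1-t)^{d-j}z_{j+1}$, $0<t<1$. Points taken in order along it form a chain, because their coordinate matrix is a positively rescaled Vandermonde matrix in $t/(1-t)$. The function $W_\beta$ is constant, and evaluating it at $0$ gives $|W_\beta|=d!\Vol(T)\prod_{j=1}^d d!/(d-j)!$. Thus
\begin{equation}\label{e:bez}
A(\beta)=b_d\Vol(T)^{1/D},\qquad\text{where }b_d^D=\frac{(d!)^{d+2}}G=\frac G{c_d}.
\end{equation}

\section{The affine isoperimetric inequality}\label{s:iso}

In this section convex curves are parametrized by $[-\pi,\pi]$, their arguments are reduced modulo $2\pi$ to $[-\pi,\pi)$, and $\av$ denotes the average over a period. The following lemma holds for every $d$. Averaging over shifts is suggested by the cyclic symmetry of the positive Grassmannian, whose fixed point is a trigonometric configuration \cite{Karp}.

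\begin{lemma}\label{l:key}
Let $\gamma$ be a convex curve and let $\theta_1,\ldots,\theta_k$ be distinct modulo $2\pi$. Then
$$\av_s\log\big|[\gamma(\theta_1+s),\ldots,\gamma(\theta_k+s)]\big|\geq\av\log|W_\gamma|+\log\Big(\frac1G\prod_{i<j}\Big|2\sin\frac{\theta_i-\theta_j}2\Big|\Big).$$
\end{lemma}

\begin{proof}
\emph{Step 1: dimension reduction.} We recall the classical factorization of a Chebyshev system (cf. \cite{KS}). Choose a basis $u_1,\ldots,u_k$ of the span of $1,\gamma_1,\ldots,\gamma_d$ in which $u_j$ vanishes to order exactly $k-j$ at $-\pi$. Normalize it so that the change of basis has determinant $\pm1$. The Wronskian $W(u_1,\ldots,u_l)$ has no zero in $(-\pi,\pi]$, since a zero would give a nonzero combination with $(k-l)+l>d$ zeros. At $-\pi$ it vanishes to finite order, because the orders of the $u_j$ are distinct. So the logarithm of its absolute value is integrable.

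Put $v_j=(u_{j+1}/u_1)'$. Then $W(u_1,\ldots,u_l)=u_1^lW(v_1,\ldots,v_{l-1})$, and for $-\pi<t_1<\cdots<t_k<\pi$,
$$\det(u_j(t_i))=\prod_{i=1}^ku_1(t_i)\int_{t_1}^{t_2}\!\cdots\!\int_{t_{k-1}}^{t_k}\det(v_j(y_i))\,dy_{k-1}\cdots dy_1.$$
Iterating, we obtain positive functions $w_k=|u_1|$, $w_{k-1}=|v_1|,\ldots,w_1$ on $(-\pi,\pi)$, with integrable logarithms, such that
$$|W_\gamma|=\prod_{l=1}^kw_l^l,\qquad\big|[\gamma(t_1),\ldots,\gamma(t_k)]\big|=\int_{\mathrm{GT}(t)}\prod_{l=1}^k\prod_{i=1}^lw_l(t_{l,i}).$$
Substitute $x=\tan(t/2)$, so that $dt=q(t)dx$ with $q(t)=2\cos^2(t/2)$. Let $(x_{l,i})$ be uniform in $\mathrm{GT}(x)$ and let $t_{l,i}=2\arctan x_{l,i}$. By Jensen's inequality,
\begin{equation}\label{e:jensen}
\log\big|[\gamma(t_1),\ldots,\gamma(t_k)]\big|\geq\log\frac{\prod_{i<j}(x_j-x_i)}G+\E\sum_{l\leq k}\sum_i\log w_l(t_{l,i})+\E\sum_{l<k}\sum_i\log q(t_{l,i}).
\end{equation}

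\emph{Step 2: spectral averaging.} Let $t_1,\ldots,t_k$ be the points $\theta_j+s$, reduced and sorted, with $s$ uniform. We claim that the expected counting measure of $t_{l,1},\ldots,t_{l,l}$ is $l$ times the uniform distribution on $(-\pi,\pi)$.

Fix a unitary $U$. For $|z|<1$ let $H_l(z)$ be the upper left $l\times l$ corner of
$$U\operatorname{diag}\Big(\mathrm i\,\frac{1-ze^{\mathrm i\theta_j}}{1+ze^{\mathrm i\theta_j}}\Big)_{j\leq k}U^*.$$
Its imaginary part is positive definite, and $H_l(0)=\mathrm iI$. At $z=e^{\mathrm is}$ the entries of the diagonal matrix become $\tan((\theta_j+s)/2)$. For $\operatorname{Im}\zeta>0$ the function $\operatorname{tr}(H_l(z)+\zeta)^{-1}$ is analytic in $z$ and bounded by $l/\operatorname{Im}\zeta$. Therefore
$$\av_s\operatorname{tr}\big(H_l(e^{\mathrm is})+\zeta\big)^{-1}=\frac l{\mathrm i+\zeta}=l\int_\R\frac1{x+\zeta}\,\frac{dx}{\pi(1+x^2)}.$$
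By uniqueness of the Stieltjes transform, the averaged eigenvalue counting measure is $l$ times the Cauchy distribution. Averaging over $U$ and using (F4) proves the claim.

\emph{Step 3.} Average (\ref{e:jensen}) over $s$, using $\av\log|\cos(t/2)|=-\log2$. By Step 2, the second term on the right becomes $\av\log|W_\gamma|$ and the third becomes $-D\log2$. Since $\tan a-\tan b=\sin(a-b)/(\cos a\cos b)$, the first becomes
$$\sum_{i<j}\log\Big|\sin\frac{\theta_i-\theta_j}2\Big|+2D\log2-\log G.$$
Adding the three terms completes the proof.
\end{proof}

For the rest of the section, parametrize $\gamma$ proportionally to affine arclength, so that $|W_\gamma|=(A(\gamma)/2\pi)^D$. Determinants of points of $K$ are bounded, so Lemma \ref{l:key} shows that $A(K)$ and $A_f$ are finite.

\begin{proof}[Proof of Theorem \ref{t:iso}]
Vandermonde's formula in the variables $e^{\mathrm i\theta_j}$ gives
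$$\big|[\tau(\theta_1),\ldots,\tau(\theta_k)]\big|=d^{-m}\prod_{i<j}\Big|2\sin\frac{\theta_i-\theta_j}2\Big|,\qquad|W_\tau|=Gd^{-m}.$$
Put $\kappa=(A(\gamma)/A(\tau))^D$. Lemma \ref{l:key} and the arithmetic--geometric mean inequality yield
\begin{equation}\label{e:simplex}
\av_s\big|[\gamma(\theta_1+s),\ldots,\gamma(\theta_k+s)]\big|\geq\kappa\,\big|[\tau(\theta_1),\ldots,\tau(\theta_k)]\big|.
\end{equation}

As $d$ is even, a cyclic shift of a homogeneous sequence is homogeneous. Thus $(\gamma(2\pi j/n+s))_{j\leq n}$ is homogeneous for every $s$, and so is $(\tau(2\pi j/n))_{j\leq n}$. The facets of a convex hull are determined by the signs of the determinants, so all these polytopes have the same facets, as sets of indices. Triangulate each by joining its first vertex to the facets that do not contain it. Summing (\ref{e:simplex}) over this common triangulation and letting $n\to\infty$ gives $\Vol(\conv\gamma)\geq\kappa\Vol(\conv\tau)$. This is the inequality in (\ref{e:iso}). The explicit constant follows from $\Vol(\conv\tau)=(2\pi/m)^mm!/d!$, which is the volume in the equality case of \cite{Schoenberg} after a rescaling of the coordinates. Hence $A(K)^D/\Vol(K)$ is at most this constant for every $K$. The subarcs of $\tau$ show that equality holds for $K=\conv\tau$.

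Now suppose that $\gamma\subset\BB$. By Andr\'eief's identity, $k!\det\av(\hat\gamma\hat\tau^{\mathsf T})$ is the mean of
$$[\gamma(\theta_1),\ldots,\gamma(\theta_k)]\,[\tau(\theta_1),\ldots,\tau(\theta_k)]$$
over independent uniform $\theta_j$. This product has constant sign, and the absolute value of the second factor is invariant under a common shift. Since $\av\tau=0$, (\ref{e:simplex}) gives
$$|\det\av(\gamma\tau^{\mathsf T})|\geq\kappa\det\av(\tau\tau^{\mathsf T})=\kappa d^{-d}.$$
The sum of the singular values of $\av(\gamma\tau^{\mathsf T})$ is therefore at least $\kappa^{1/d}$. This sum equals $\av\langle\gamma,R\tau\rangle$ for some $R\in O(d)$, and so
\begin{equation}\label{e:stab}
\av|\gamma-R\tau|^2\leq2-2\big(A(\gamma)/A(\tau)\big)^{D/d}.
\end{equation}
In particular $A(\gamma)\leq A(\tau)$, which proves that $A(\BB)=A(\tau)$.
\end{proof}

\section{Curves and simplices}\label{s:frames}

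A \emph{frame} is a homogeneous sequence $v_{-d},\ldots,v_{-1},v_1,\ldots,v_d$ in $\R^k$. Replacing $\det$ by $-\det$ if necessary, we take the common sign to be positive. The spaces $F_p=\operatorname{span}(v_{-p},\ldots,v_{-1})$ and $F'_q=\operatorname{span}(v_1,\ldots,v_q)$ are complementary when $p+q=k$. Hence there is a basis $\ee_1,\ldots,\ee_k$ whose first $p$ vectors span $F_p$ and whose last $q$ vectors span $F'_q$, for all $p,q\leq d$. Write
$$v_{-p}\wedge\cdots\wedge v_{-1}=a_p\,\ee_1\wedge\cdots\wedge\ee_p,\qquad v_1\wedge\cdots\wedge v_q=a'_q\,\ee_{k-q+1}\wedge\cdots\wedge\ee_k.$$
Choose the signs of $\ee_1,\ldots,\ee_d$ so that all $a_p>0$, and the sign of $\ee_k$ so that $\det(\ee_1,\ldots,\ee_k)>0$. Homogeneity then gives $a'_q>0$ for all $q$. This \emph{basis of the frame} is unique up to positive factors. For $p+r+q=k$ with $r\geq1$, the determinant
\begin{equation}\label{e:minor}
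\det(v_{-p},\ldots,v_{-1},w_1,\ldots,w_r,v_1,\ldots,v_q)
\end{equation}
is a positive multiple of the minor, in columns $p+1,\ldots,p+r$, of the coordinate matrix of $w_1,\ldots,w_r$ in this basis.

\begin{lemma}\label{l:insert}
Suppose that a frame consists of consecutive terms of a homogeneous sequence. Inserting $w_1,\ldots,w_L$ between $v_{-1}$ and $v_1$ produces a homogeneous sequence if and only if their coordinate matrix in the basis of the frame is totally positive.
\end{lemma}

\begin{proof}
Necessity follows from (\ref{e:minor}) and (F1). For sufficiency, insert $w_1,w_2,\ldots$ one at a time. At each step, the determinants of $k$ consecutive terms that include the new vector have the form (\ref{e:minor}), so they are positive. The determinants that omit it are positive by induction.

Let $w$ be the position of the new vector, and let $\Delta(I)$ denote the determinant of the terms with positions in $I$, taken in increasing order. Arrange the positions on a circle. For a $k$-set $I\ni w$, let $J$ be the maximal cyclic interval with $w\in J\subseteq I$. We prove that $\Delta(I)>0$ by downward induction on $|J|$.

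If $J=I$, then $I$ is an ordinary interval, since at least $d$ terms lie on each side of $w$. This case was settled above. Otherwise choose $x\in I\setminus J$, let $y,z$ be the two neighbors of $J$, and put $S=I\setminus\{w,x\}$. The pairs $\{w,x\}$ and $\{y,z\}$ separate each other on the circle, so the three-term Pl\"ucker relation reads
$$\Delta(I)\Delta(Syz)=\Delta(Swy)\Delta(Sxz)+\Delta(Swz)\Delta(Sxy).$$
Every set here other than $I$ either omits $w$ or contains a longer cyclic interval through $w$. Hence $\Delta(I)>0$.
\end{proof}

A frame of points is identified with its lift to $\R^k$. It \emph{spans the simplex} $T$ with vertices $z_1,\ldots,z_k$ if $\hat z_1,\ldots,\hat z_k$ is a basis of the frame. In that case, the sequences of points that can be inserted are exactly the chains in $T$. The next two lemmas pass from curves to simplices and back.

\begin{lemma}\label{l:lower}
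Let $0<A<A_f$. For every sufficiently small $s>0$ there are $r\geq A/(b_ds)$ simplices $T_1,\ldots,T_r\subset K$ with disjoint interiors such that $\Vol(T_i)\min_{T_i}f\geq s^D$ and every concatenation of chains in $T_1,\ldots,T_r$ is homogeneous.
\end{lemma}

\begin{proof}
The curve $\mu(x)=(x,\ldots,x^d)$, $0<x<1$, is the B\'ezier arc of a simplex $T_0$, and $b_d^D\Vol(T_0)=G$ by (\ref{e:bez}). Consider the frame on $\mu$ with parameters $\xi,2\xi,\ldots,d\xi$ and $1-d\xi,\ldots,1-\xi$. As $\xi\to0$, its spaces $F_p$ and $F'_q$ converge to the osculating spaces of $\hat\mu$ at $0$ and $1$. These are spanned by the first $p$ and the last $q$ lifted vertices of $T_0$. So the lines $\R\ee_j$ converge to the lines through the lifted vertices. The point $\mu(1/2)$ is interior to $T_0$, and its coordinates in the basis of the frame are positive by Lemma \ref{l:insert}. This determines the signs of the $\ee_j$. Thus, for small $\xi$, the frame spans a simplex as close to $T_0$ as we wish, and so do all sufficiently close frames.

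Let $\gamma$ be a convex curve parametrized by affine arclength. The affine map
$$\Phi(y)=\gamma(t)+\sum_{j=1}^dy_j\frac{h^j}{j!}\gamma^{(j)}(t)$$
has determinant $\pm h^D/G$. Taylor's formula gives $\Phi^{-1}(\gamma(t+hx))=\mu(x)+O(h)$, uniformly in $t$ and $x\in[0,1]$. Hence, given $\eta>0$, every subarc of sufficiently small affine length $h$ contains in its interior a frame that spans a simplex $T$ with $b_d\Vol(T)^{1/D}\geq(1-\eta)h$. This simplex lies within distance $O(h)$ of the subarc.

Choose $\gamma$ with $\int_\gamma f^{1/D}d\sigma>A$. After a slight contraction, it lies in the interior of $K$. Choose finitely many disjoint closed subarcs on which $f>0$ and whose total measure $A'$ with respect to $f^{1/D}d\sigma$ exceeds $A$. Fix $\eta$ with $(1-2\eta)A'>A$. Cut the subarcs into pieces of measure $b_ds/(1-2\eta)$, discarding one remainder from each. For small $s$ there are at least $A/(b_ds)$ pieces. Their simplices lie in $K$ and, by uniform continuity of $f$, satisfy the required volume bound.

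The frames together form a homogeneous sequence. By Lemma \ref{l:insert} we may insert a chain into each of them and then delete the frames. Finally, a point interior to two of the simplices could be inserted twice, which is impossible in a homogeneous sequence.
\end{proof}

For a simplex $T$ put $\omega(T)=\Vol(T)\max_{T\cap K}f$, with $\omega(T)=0$ if $T\cap K=\emptyset$.

\begin{lemma}\label{l:upper}
For every $\eta>0$ there is an integer $B=B(\eta,K,f)$ with the following property. Let $r>B$ and $L\geq1$. Cut a homogeneous sequence of $r(L+2d)$ points of $K$ into $r$ consecutive blocks of equal length, and let the frame of a block consist of its first $d$ and last $d$ points. Then some $r-B$ of these frames span simplices $T_i$ of volume at most $1$ such that
$$b_d\sum_i\omega(T_i)^{1/D}\leq A_f+\eta.$$
\end{lemma}

\begin{proof}
Delete all points except the frames, and let $C_i\subset\R^k$ be the open cone generated by the basis of the $i$th frame. Fix $\varepsilon\in(0,1]$. Consider the closed cubes of the grid $\varepsilon\mathbb Z^d$ that meet $K$. Their facets lie on finitely many hyperplanes, say $H$, each given by a linear functional on $\R^k$. Call a frame \emph{good} if none of these functionals takes both signs on its cone.

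Suppose that one functional took both signs on $d+2$ of the cones. We could pick a vector from each, with alternating signs, and insert these vectors by Lemma \ref{l:insert}. This contradicts (F2). So all but at most $B=(d+1)H$ frames are good.

By Lemma \ref{l:insert}, each $C_i$ contains $\hat x$ for a deleted point $x\in K$. If the frame is good, none of the functionals vanishes on the open set $C_i$. Then $C_i$ lies in the cone over the cube containing $x$, and the frame spans a simplex $T_i$ inside that cube.

We may assume that $0$ is interior to $K$. There is a factor $a=a(\varepsilon)\in(0,1)$, tending to $1$ as $\varepsilon\to0$, such that multiplication by $a$ maps all our cubes into $K$. Parametrize the B\'ezier arcs of the good simplices, in their order, by disjoint open unit intervals with union $I$. This defines $\beta:I\to\R^d$. By Lemma \ref{l:insert} and (F2), every affine function changes sign at most $d$ times along $\beta$. On a compact interval containing $I$, define
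$$\gamma_\delta(x)=a\,\frac{\int_Ie^{-(x-y)^2/\delta}\beta(y)\,dy}{\int_Ie^{-(x-y)^2/\delta}\,dy}.$$
This curve lies in $K$ by convexity. For a nonzero affine function $\lambda$, the function $\lambda(\gamma_\delta(x))$ is a positive smooth multiple of $\int_Ie^{2xy/\delta}e^{-y^2/\delta}\lambda(a\beta(y))dy$. By (F3), $\gamma_\delta$ is a convex curve. As $\delta\to0$ it converges to $a\beta$ with all derivatives, locally uniformly on $I$. Fatou's lemma and (\ref{e:bez}) give
$$a^{d/D}b_d\sum_{i\text{ good}}\Big(\Vol(T_i)\min_{aT_i}f\Big)^{1/D}\leq A_f,\qquad a^{d/D}b_d\sum_{i\text{ good}}\Vol(T_i)^{1/D}\leq A(K).$$
By uniform continuity, $\max_{T_i\cap K}f^{1/D}\leq\min_{aT_i}f^{1/D}+o(1)$ as $\varepsilon\to0$, uniformly over all the simplices. Therefore
$$b_d\sum_{i\text{ good}}\omega(T_i)^{1/D}\leq a^{-d/D}\big(A_f+o(1)A(K)\big).$$
Since $A(K)<\infty$, this is at most $A_f+\eta$ for small $\varepsilon$.
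\end{proof}

\section{The probability of cyclic position}\label{s:prob}

\begin{proof}[Proof of Theorem \ref{t:prob}]
Let $V_n$ be the probability that the sequence $X_1,\ldots,X_n$ is homogeneous. It is nonincreasing in $n$. A homogeneous enumeration of a set is determined by its sign and its first $d-1$ points $x_1,\ldots,x_{d-1}$, because $y$ precedes $z$ exactly when $[x_1,\ldots,x_{d-1},y,z]$ has that sign. Hence
$$\frac{n!\,V_n}{2n^{d-1}}\leq P_n\leq n!\,V_n,$$
and it suffices to show that
\begin{equation}\label{e:V}
u_n:=n^DV_n^{1/n}\longrightarrow e^Dc_dA_f^D.
\end{equation}

For the lower bound, fix $0<A<A_f$ and simplices as in Lemma \ref{l:lower}, and let $L=\lceil n/r\rceil$. If, for every $i$, the $i$th group of $L$ points is a chain in $T_i$, then the whole sequence is homogeneous. So $V_n\geq V_{rL}\geq(s^{DL}p(L,k))^r$. By Lemma \ref{l:p},
$$\liminf u_n\geq e^DG(rs)^D\geq e^Dc_dA^D.$$

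For the upper bound, fix $\eta>0$, take $B$ from Lemma \ref{l:upper}, and fix $r>B$. Let $L=\lfloor n/r\rfloor-2d$. Cut the first $r(L+2d)$ points into $r$ blocks and condition on their frames. If the frames have a homogeneous completion in $K$, then Lemma \ref{l:upper} provides $r-B$ simplices $T_i$. In every such completion, the $L$ inner points of the corresponding blocks are chains in the $T_i$, and those of the other $B$ blocks are homogeneous. So the conditional probability of homogeneity is at most $V_L^B\prod_i\big(\omega(T_i)^Lp(L,k)\big)$. By the arithmetic--geometric mean inequality,
$$V_n\leq V_L^B\left(\Big(\frac{A_f+\eta}{b_d(r-B)}\Big)^{DL}p(L,k)\right)^{r-B}.$$
Put $\Lambda=e^Dc_d(A_f+\eta)^D$. Since $0\leq1/r-L/n=O(1/n)$, Lemma \ref{l:p} gives
$$u_n\leq(1+o(1))\max\{1,u_L\}^{B/r}\,r^D\Big(\frac{\Lambda}{(r-B)^D}\Big)^{1-B/r}.$$
As $L<n$ and $B/r<1$, induction on $n$ shows that $U=\sup_n\max\{1,u_n\}$ is finite. It follows that, for every $r>B$,
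$$\limsup u_n\leq U^{B/r}r^D(r-B)^{-D(1-B/r)}\Lambda^{1-B/r}.$$
The right side tends to $\Lambda$ as $r\to\infty$. Letting $\eta\to0$ and $A\to A_f$ proves (\ref{e:V}).
\end{proof}

\section{The largest subset in cyclic position}\label{s:sub}

Let $C(v)$ be the length of the longest chain in a simplex that can be formed from a Poisson process of constant intensity in it, with $v$ points on average. By affine invariance, its distribution does not depend on the simplex. Put
$$\alpha=\sup_{v>0}\frac{\E C(v)}{v^{1/D}}.$$
We bound $\alpha$ from below by a greedy construction, in the spirit of Kingman's bound for increasing subsequences \cite{Kingman}. At each step we take the point whose hazard rates have the largest product.

\begin{lemma}\label{l:greedy}
We have $\displaystyle\alpha\geq\frac{D\,G^{1/D}}{(D!)^{1/D}\,\Gamma(1+1/D)}$.
\end{lemma}

\begin{proof}
We work in $\Delta^k$. For an interior point $\theta$, let $S_j=\theta_j+\cdots+\theta_k$ and let $\varphi(\theta)=\prod_{j=1}^d\theta_j/S_j$ be the product of its hazard rates. Let $T(\theta)$ be the simplex with ordered vertices
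$$(0,\ldots,0,\theta_j,\ldots,\theta_k)/S_j,\qquad1\leq j\leq k.$$
It consists of those $\theta'$ for which $\theta'_j/\theta_j$ is nondecreasing, that is, $\theta\leq_{\rm lr}\theta'$. Its vertex matrix is triangular, so its relative volume is $\varphi(\theta)$ (cf. \cite{Fried1}). The likelihood ratio order implies the hazard rate order \cite[Theorem 1.C.1]{SS}, so
\begin{equation}\label{e:hr}
\varphi(\theta')\leq\varphi(\theta)\qquad\text{for all }\theta'\in T(\theta).
\end{equation}

We claim that $\theta$ followed by a chain in $T(\theta)$ is a chain in $\Delta^k$. Let $Y$ be the matrix of barycentric coordinates of these points in $T(\theta)$, with column $j$ divided by $S_j$. Its first row is $(1,0,\ldots,0)$ and the remaining rows form a totally positive matrix. The coordinates in $\Delta^k$ are $\theta_j\sum_{l\leq j}Y_{il}$. Up to a positive factor, a minor of the latter matrix in columns $j,\ldots,j+r-1$ is the sum over $l\leq j$ of the minors of $Y$ in columns $l,j+1,\ldots,j+r-1$. These are nonnegative, and the one with $l=1$ is positive. The claim follows from (F1).

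Select the Poisson point $\theta$ with the largest $\varphi$, and call this value $\Phi$. If there are no points, put $\Phi=0$. Given $\theta$, the other points form a Poisson process on $\{\varphi<\Phi\}$. By (\ref{e:hr}), this set contains $T(\theta)$ up to a null set. We can therefore repeat the procedure in $T(\theta)$, with $v$ replaced by $v\Phi$. The selected points form a chain, and the successive means $v=v_0,v_1,\ldots$ form a Markov chain.

For a uniform point $\Theta$ of $\Delta^k$, the ratios $R_j=S_{j+1}/S_j$, $1\leq j\leq d$, are independent with densities $(k-j)x^{k-j-1}$ on $(0,1)$. This is the substitution used for the hazard rate order in \cite[Section 4]{Fried2}. Since $\varphi(\Theta)=\prod_j(1-R_j)$, Dirichlet's integral gives, as $s\to0$,
$$F(s):=\PP\big(1-\varphi(\Theta)^{1/D}\leq s\big)\sim\PP\Big(\sum_jR_j\leq Ds\Big)=\frac{G\,(Ds)^D}{D!}.$$
In particular, $F(s)/s^D$ is bounded away from $0$ on $(0,1]$. By dominated convergence, as $v\to\infty$,
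$$\E\big(v_0^{1/D}-v_1^{1/D}\big)=v^{1/D}\int_0^1e^{-vF(s)}ds\longrightarrow\nu:=\frac{(D!)^{1/D}\,\Gamma(1+1/D)}{D\,G^{1/D}}.$$
Given $\eta>0$, choose $v_*>0$ such that this expectation is at most $\nu+\eta$ for $v\geq v_*$. Let $J$ be the first index with $v_J<v_*$. Then $J\leq C(v)+1$, and summing the expected decrements gives $v^{1/D}-v_*^{1/D}\leq(\nu+\eta)\E J$. Letting $v\to\infty$ and then $\eta\to0$ yields $\alpha\geq1/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sub}]
Let $\widetilde M_n$ be the analogue of $M_n$ for a Poisson process of intensity $nf$, where $n>0$ is real. Call a family of events \emph{negligible} if its probabilities decay faster than every power of $n$.

\emph{Lower bound.} Fix $v>0$ and $0<A<A_f$. Apply Lemma \ref{l:lower} with $s=(v/n)^{1/D}$. After thinning, the simplices carry independent Poisson processes of constant intensity and mean $v$. So $\widetilde M_n$ dominates a sum of at least $An^{1/D}/(b_dv^{1/D})$ independent copies of $C(v)$. By Chernoff's bound, and since $v$ and $A$ are arbitrary, the event $\widetilde M_n<xn^{1/D}$ is negligible for every $x<\alpha A_f/b_d$.

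\emph{The constant.} Counting homogeneous sequences gives $\PP(\widetilde M_n\geq l)\leq n^lV_l=(nu_l/l^D)^l$. By (\ref{e:V}), this tends to $0$ if $l=\lceil xn^{1/D}\rceil$ with $x>e\,c_d^{1/D}A_f$. Comparing with the lower bound, we get $\alpha\leq eG^{1/D}$. Define $\rho_d=\alpha/(eG^{1/D})$. Then $\alpha/b_d=\rho_d\,e\,c_d^{1/D}$, and (\ref{e:rho}) follows from Lemma \ref{l:greedy}. By Stirling's formula, the left side of (\ref{e:rho}) is $1-O(D^{-1}\log D)$.

\emph{Upper bound.} Fix a simplex $T$ of volume at most $1$. The length of the longest chain in $T$ formed by Poisson points is stochastically at most $C(n\omega(T))$. By (F5), it exceeds
\begin{equation}\label{e:long}
\alpha\,(n\omega(T))^{1/D}+n^{2/(3D)}
\end{equation}
with probability at most $\exp(-cn^{1/(3D)})$ for $n\geq1$, where $c>0$ does not depend on $T$. The expected number of ordered $2d$-tuples of Poisson points is $n^{2d}$. So the Mecke formula shows that the following holds outside a negligible event: whenever a frame of Poisson points spans a simplex $T$ of volume at most $1$, no chain in $T$ formed by the other points is longer than (\ref{e:long}).

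Fix $\eta>0$ and $r>B$ as in Lemma \ref{l:upper}, and let $L=\lfloor\widetilde M_n/r\rfloor-2d$. If $L\geq1$, apply that lemma to the first $r(L+2d)$ terms of a longest homogeneous sequence. Outside the negligible event we obtain
$$(r-B)L\leq\alpha\,\frac{A_f+\eta}{b_d}\,n^{1/D}+rn^{2/(3D)},$$
and this is trivial if $L\leq0$. Taking $\eta$ small and then $r$ large shows that the event $\widetilde M_n>xn^{1/D}$ is negligible for every $x>\alpha A_f/b_d$.

Finally, outside a negligible event, $\{X_1,\ldots,X_n\}$ lies between Poisson samples with means $(1-\eta)n$ and $(1+\eta)n$. Monotonicity and the Borel--Cantelli lemma give $M_n/n^{1/D}\to\alpha A_f/b_d$ almost surely.
\end{proof}

\section{The limit shape}\label{s:shape}

Let $d$ be even and $K=\BB$. Call a set \emph{$\delta$-full} if its closed $\delta$-neighborhood contains $R\tau$ for some $R\in O(d)$.

\begin{lemma}\label{l:full}
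For every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-full set $S\subset\BB$ in cyclic position satisfies $\operatorname{dist}(S)\leq\varepsilon$.
\end{lemma}

\begin{proof}
Suppose not. After applying orthogonal maps, we find sets $S_j\subset\BB$ in cyclic position such that $\tau$ lies in the $1/j$-neighborhood of $S_j$, while some point of $S_j$ is farther than $\varepsilon$ from $\tau$. Join the points of $S_j$ by segments, in a homogeneous order. By (F2), each coordinate takes almost every value at most $d$ times on this path, so its length is at most $2d^2$. By the Arzel\`a--Ascoli theorem, a subsequence of the paths, parametrized with constant speed, converges uniformly to a path $z$. Every affine function changes sign at most $d$ times along $z$. The image of $z$ contains $\tau$ and a point $x\notin\tau$.

Follow $z$ from $x$, forwards or backwards, until it first meets $\tau$, say at $\tau(t_0)$. Consider the affine functions $\lambda$ that vanish at $\tau(t_0)$. Those for which $\lambda\circ\tau$ has $d$ simple zeros on the circle form an open subset of this space. It is nonempty, since $\lambda\circ\tau$ can equal $\sin m(t-t_0)$. So we can choose such a $\lambda$ with $\lambda(x)>0$.

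For every small $c>0$, the hyperplane $\lambda=c$ meets $\tau$ in $d$ points, and it meets the subpath from $x$ to $\tau(t_0)$ in a further point. A continuous function has only countably many local extreme values. Choose $c$ different from those of $\lambda\circ z$ and from its values at the endpoints. Then $\lambda\circ z-c$ takes both signs arbitrarily near each of $d+1$ distinct zeros. Thus it changes sign at least $d+1$ times, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:shape}]
By Lemma \ref{l:full}, it suffices to rule out, for each fixed $\delta>0$, the sets that are not $4\delta$-full. Fix a finite $\delta$-net of $\BB$. Suppose that a nonempty set $S\subset\BB$ is not $4\delta$-full, and let $Z$ consist of the net points within distance $\delta$ of $S$. Then $Z$ is not $3\delta$-full, and its $\delta$-neighborhood contains $S$. There are finitely many possible sets $Z$, so we may fix one.

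Let $g:\BB\to[0,1]$ be continuous, equal to $1$ within distance $\delta$ of $Z$ and equal to $0$ beyond distance $2\delta$. Define $A_g$ in the same way as $A_f$. We claim that $A_g<A(\tau)$. Otherwise there are convex curves $\gamma_j\subset\BB$ for which both $\int_{\gamma_j}g^{1/D}d\sigma$ and $A(\gamma_j)$ tend to $A(\tau)$. By (\ref{e:stab}) and uniform continuity, $\av g(R_j\tau)^{1/D}\to1$ for suitable $R_j\in O(d)$. However, every $R\tau$ has a point farther than $3\delta$ from $Z$. So $g(R\tau)$ vanishes on an interval whose length is bounded below independently of $R$. This contradiction proves the claim.

Apply Theorem \ref{t:prob} to the density $g/\int g$ and to the uniform density, recalling that $A(\BB)=A(\tau)$. Given cyclic position, the probability that $X_1,\ldots,X_n$ all lie in $\{g=1\}$ is at most $\big((A_g/A(\tau))^D+o(1)\big)^n$. This proves the first assertion.

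For the second, retain each $X_i$ independently with probability $g(X_i)$. The retained points are independent with density $g/\int g$, and their proportion tends almost surely to $\int g/\Vol(\BB)$. By Theorem \ref{t:sub}, almost surely, every subset of $\{X_1,\ldots,X_n\}\cap\{g=1\}$ in cyclic position has at most $(A_g/A(\tau)+o(1))M_n$ points. For large $n$ it is therefore not a largest subset.
\end{proof}

\section{Discussion}

We have shown that one variational quantity, $A_f$, governs both the probability of cyclic position and the size of the largest subset in cyclic position. Three questions are left open. First, we have not found the exact value of $\rho_d$. For $d=2$ the number $\alpha$ of Section \ref{s:sub} is the constant of \cite{AB}, and our bounds give $2.32<\alpha<3.43$. Second, Theorem \ref{t:iso} identifies an extremal body in even dimensions, but we have not proved that it is unique up to affine maps. Third, Lemma \ref{l:key} holds also for odd $d$, but there are no closed convex curves in odd dimensions. It would be interesting to find the extremal body and the limit shape in that case, beginning with $d=3$.

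\end{document}
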